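# A short common proof of the global complexity bounds of the MHS and MFR conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang, Wang and Zhang proved that the modified Hestenes–Stiefel (MHS) and modified Fletcher–Reeves (MFR) methods with the Armijo line search reach $\|\nabla f(x)\|\le\epsilon$ within $O(\epsilon^{-(2+2r)})$ and $O(a^{\epsilon^{-2}})$ iterations, respectively. Here $r\ge0$ is a parameter of the MHS method and $a>1$ is a constant. We give one short, self-contained proof of both bounds by writing the search directions as vector triple products. The constants are explicit. We assume only that $f$ is continuously differentiable and bounded below, with a gradient that is Lipschitz continuous on the initial level set. This set may be unbounded.

**Keywords.** Conjugate gradient method; Armijo line search; global complexity bound; vector triple product.

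**AMS subject classification.** 90C30, 65K05.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and possibly nonconvex, with gradient $g=\nabla f$. We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n. \tag{1.1}$$

For iterates $x_k$, write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean. Given $\epsilon>0$, let $J$ be the first index with $\|g_J\|\le\epsilon$, and let $J=\infty$ if there is none. A global complexity bound is an upper bound on $J$.

Liang, Wang and Zhang [3] established such bounds for the MHS method [8] and the MFR method [9] of Zhang, Zhou and Li. Later bounds for conjugate gradient methods with restarts, such as [1, 4], concern different algorithms. We know of no proof of the two theorems of [3] simpler than the original one. That proof quotes a stepsize lemma and then analyses each method separately. Here one identity replaces both analyses of the search direction, and each theorem follows in a few lines. We also prove the stepsize estimate.

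Several ingredients have earlier sources. Narushima, Yabe and Ford [5] introduced a three-term family that contains both types of direction, and inequality (2.3) below is, in other notation, an estimate from their convergence analysis. A regularizing term cancels from the numerator of a related direction in Zhao [10], and Hamana and Narushima [2] define a three-term direction with that term in the denominator only. We obtain the descent property, the norm estimate and the cancellation together from the cross product. Lemma 2.2 is a form of Zoutendijk's condition [11], which we prove with the classical Curry–Altman step (see [6]). The final comparison with the harmonic series is the one used in [3].

Both methods follow the scheme below.

**Step 0.** Fix $x_0\in\mathbb R^n$, $\delta,\rho\in(0,1)$ and $\epsilon>0$, and put $k=0$.

**Step 1.** Terminate if $\|g_k\|\le\epsilon$.

**Step 2.** Take $d_0=-g_0$. For $k\ge1$, take $d_k$ from (1.3) or (1.5).

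**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which

$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k. \tag{1.2}$$

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**The MHS method** has parameters $r\ge0$ and $t>0$, and uses

$$d_k=-g_k+\frac{(g_k^Tz_{k-1})\,d_{k-1}-(g_k^Td_{k-1})\,z_{k-1}}{d_{k-1}^Tz_{k-1}}, \tag{1.3}$$

$$z_{k-1}=y_{k-1}+\Big(\max\Big\{0,-\frac{d_{k-1}^Ty_{k-1}}{d_{k-1}^Ts_{k-1}}\Big\}+t\|g_{k-1}\|^r\Big)s_{k-1}. \tag{1.4}$$

**The MFR method** uses

$$d_k=\frac{\|g_k\|^2\,d_{k-1}-(d_{k-1}^Ty_{k-1})\,g_k}{\|g_{k-1}\|^2}. \tag{1.5}$$

**Remark 1.1.** The step $s_{k-1}$ is a positive multiple of $d_{k-1}$. So if $g_{k-1}$ and $d_{k-1}$ are nonzero, (1.4) gives

$$d_{k-1}^Tz_{k-1}\ge t\|g_{k-1}\|^r\|d_{k-1}\|\,\|s_{k-1}\|>0. \tag{1.6}$$

Section 2 proves two lemmas valid for both methods and deduces the MHS bound. Section 3 deduces the MFR bound.

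## 2 The global complexity bound for the MHS method

We work under the following hypotheses.

**Assumption 1.**

(i) $f_*=\inf f$ is finite.

(ii) There is $L\ge1$ such that, on $\Omega=\{x: f(x)\le f(x_0)\}$,

$$\|g(x)-g(y)\|\le L\|x-y\|,\quad x,y\in\Omega. \tag{2.1}$$

In [3], $\Omega$ is assumed bounded and $g$ Lipschitz continuous on a neighborhood of $\Omega$. This implies Assumption 1, because $\Omega$ is then compact and a Lipschitz constant can always be increased.

We suppose that $\|g_0\|>\epsilon$, since otherwise $J=0$. Then $f(x_0)>f_*$. Put

$$B=\frac{L\,(f(x_0)-f_*)}{\rho\,\delta(1-\delta)}>0,\qquad q_k=\frac{\|d_k\|^2}{\|g_k\|^4}\quad(0\le k<J).$$

**Lemma 2.1.** *Both methods are well defined and satisfy*

$$g_k^Td_k=-\|g_k\|^2\qquad(0\le k<J), \tag{2.2}$$

$$q_k\le\frac{1+\|d_{k-1}\|^2\|v_k\|^2}{\|g_k\|^2}\qquad(1\le k<J), \tag{2.3}$$

*where $v_k=y_{k-1}/(d_{k-1}^Tz_{k-1})$ for MHS and $v_k=g_k/\|g_{k-1}\|^2$ for MFR.*

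*Proof.* Equation (2.2) is clear for $k=0$. Let $1\le k<J$ and assume it for $k-1$. Then $d_{k-1}$ is a descent direction, so its line search terminates and $d_k$ is defined (for MHS, by (1.6)).

All vectors in (1.3)–(1.5) lie in the span of $g_{k-1},g_k,d_{k-1}$. Identify this span isometrically with a subspace of $\mathbb R^3$, where $u\times(v\times w)=(u^Tw)v-(u^Tv)w$. Both methods then read

$$d_k=-g_k+g_k\times(d_{k-1}\times v_k). \tag{2.4}$$

For MHS this is (1.3), because $s_{k-1}$ is parallel to $d_{k-1}$ and so $d_{k-1}\times z_{k-1}=d_{k-1}\times y_{k-1}$. For MFR it is (1.5), because $d_{k-1}^Ty_{k-1}=g_k^Td_{k-1}+\|g_{k-1}\|^2$ by the induction hypothesis.

The last term of (2.4) is orthogonal to $g_k$, which gives (2.2). Its length is at most $\|g_k\|\|d_{k-1}\|\|v_k\|$, so Pythagoras' theorem gives (2.3). □

**Lemma 2.2.** *Under Assumption 1, both methods satisfy*

$$\sum_{0\le k<J}\frac1{q_k}\le B. \tag{2.5}$$

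*Proof.* By (1.2) and (2.2), the values $f(x_k)$ decrease, so the iterates lie in $\Omega$. Fix $k<J$. The test (1.2) says that $\varphi(\alpha)\le0$, where

$$\varphi(\alpha)=f(x_k+\alpha d_k)-f(x_k)+\delta\alpha\|g_k\|^2.$$

We have $\varphi(0)=0$ and $\varphi'(0)=-(1-\delta)\|g_k\|^2<0$. Also $\varphi(\alpha)\to\infty$ as $\alpha\to\infty$, since $f\ge f_*$. Hence $\varphi'$ has a least positive zero $\tau$, and $\varphi\le0$ on $[0,\tau]$. In particular $x_k+\tau d_k\in\Omega$, so (2.1) gives

$$(1-\delta)\|g_k\|^2=\varphi'(\tau)-\varphi'(0)\le L\tau\|d_k\|^2.$$

Every step in $(0,\tau]$ passes the test. Since $L\ge1$, and $\|g_k\|\le\|d_k\|$ by (2.2), it follows that

$$\alpha_k\ge\min\{1,\rho\tau\}\ge\frac{\rho(1-\delta)\|g_k\|^2}{L\|d_k\|^2}.$$

Thus $f(x_k)-f(x_{k+1})\ge\delta\alpha_k\|g_k\|^2\ge\rho\delta(1-\delta)/(Lq_k)$. Summing over $k$ proves (2.5). □

The next result contains Theorem 2.1 of [3].

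**Theorem 2.1.** *Under Assumption 1, the MHS method satisfies*

$$J\le B\Big(\|g_0\|^{2r}+\frac{L^2}{t^2}\Big)\epsilon^{-(2+2r)}. \tag{2.6}$$

*Proof.* For $1\le k<J$, (1.6) and $\|y_{k-1}\|\le L\|s_{k-1}\|$ give $\|d_{k-1}\|\|v_k\|\le L/(t\epsilon^r)$. By (2.3),

$$q_k\le Q:=\Big(\epsilon^{2r}+\frac{L^2}{t^2}\Big)\epsilon^{-(2+2r)}.$$

Also $q_0=\|g_0\|^{-2}\le Q$. So (2.5) yields $J\le BQ$, and (2.6) follows because $\epsilon<\|g_0\|$. □

**Remark 2.1.** The proof in [3] first uses boundedness of $\Omega$ to obtain a bound $M$ on the gradients. It then derives $\|z_k\|\le(2L+tM^r)\|s_k\|$, and uses $M$ again to bound $\|g_k\|/\|d_k\|$ from below. These estimates serve to control the multiple of $s_k$ in $z_k$. That multiple vanishes from the cross product, so we need neither $M$, nor a bound on $\|z_k\|$, nor boundedness of $\Omega$.

## 3 The global complexity bound for the MFR method

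The same two lemmas give Theorem 3.1 of [3], with leading constant $1$.

**Theorem 3.1.** *Under Assumption 1, the MFR method satisfies*

$$J\le a^{\epsilon^{-2}}-1,\qquad\text{where } a=e^B>1. \tag{3.1}$$

*Proof.* With $v_k=g_k/\|g_{k-1}\|^2$, inequality (2.3) reads $q_k\le\|g_k\|^{-2}+q_{k-1}$. As $q_0=\|g_0\|^{-2}$, we get $q_k\le(k+1)\epsilon^{-2}$ for $0\le k<J$. By (2.5),

$$B\epsilon^{-2}\ge\sum_{0\le k<J}\frac1{k+1}\ge\ln(J+1).$$

Hence $J$ is finite and (3.1) holds. □

**Remark 3.1.** In [3], the recursion for $q_k$ comes from a separate calculation, which expands $\|d_k\|^2$ and completes a square in the coefficient of $g_k$. Here it is the inequality already used for the MHS method.

## 4 Conclusions

The MHS and MFR directions are two instances of the triple product formula (2.4). This formula and one summation of the Armijo decrease prove both complexity bounds of [3] under the weaker Assumption 1. It also shows why the two estimates differ: before termination, (2.3) bounds $q_k$ itself for MHS, and bounds the increment $q_k-q_{k-1}$ for MFR. The orders in $\epsilon$ are those of [3], and we make no claim that they are optimal.
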